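# A Dimension Threshold for the Merit Parameter in Stochastic Sequential Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The long-run behavior of the adaptive merit parameter in the stochastic sequential quadratic optimization algorithm of Curtis, Robinson, and Zhou is determined under Gaussian gradient noise. The outcome depends on the number $r$ of degrees of freedom left by the equality constraints. For regular problems over a box and diminishing step sizes, the parameter is shown to vanish if and only if $\sum_k\|c(x_k)\|^{r/2}=\infty$, almost surely. For curved constraints and step size parameters of order $k^{-\gamma}$ with $\gamma<1$, it has exact order $(\log k)^{-1/2}$ if $\gamma r<2$, has exact order $(\log\log k)^{-1/2}$ if $\gamma r=2$, and is eventually constant if $\gamma r>2$. With harmonic step sizes, the constraint violation can decay more slowly than any power of $k$. It is also shown that, with vanishing Gaussian noise, the parameter can remain too large forever with probability arbitrarily close to one. A change to the update rule that prevents this is provided.

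## 1 Introduction

We study the merit parameter in the sequential quadratic optimization (SQP) algorithm of Curtis, Robinson, and Zhou [5], which minimizes a stochastic objective under deterministic equality and bound constraints. This parameter, $\tau_k$, weighs the objective against the constraint violation. It is computed from stochastic gradients, never increases, and scales the step size. The convergence theory in [5, §4.3] is conditioned on an event $\mathcal E$ in which $\tau_k$ settles at a positive value no larger than the trial values that exact gradients would produce. This event fails if the parameter vanishes or if it settles too high.

Both failures were first examined for the equality-constrained method of Berahas, Curtis, Robinson, and Zhou [2]. There, the first is excluded when the gradient errors are bounded [2, Proposition 3.18]. The second has probability zero under a condition that symmetric noise satisfies [2, Proposition 3.16]. Related results for other methods appear in [1, 6]. For sub-Gaussian noise, Curtis, O'Neill, and Robinson [4, §4.5] prove high-probability bounds over a finite horizon, which deteriorate as the horizon grows. Shen, Zeng, and Zhou [9, §4.4] treat a rule like that of [5] and exclude the two failures under hypotheses on the boundedness and accuracy of the estimates. Other authors fix the parameter in advance [3] or avoid merit functions [7].

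In [5, §4.4], the parameter is proved not to vanish when the gradient estimates are bounded. The authors warn that unbounded estimates may drive it to zero. They also state, without proof and by analogy with [2], that the second failure has probability zero for suitable noise distributions. This leaves a basic question: *what does the merit parameter do under Gaussian noise, the model used in the experiments of [5]?*

The answer turns on a factor of $\frac12$. For positive-definite $H$, the trial value in [2] has the denominator $g^Td+d^THd$, which is affine in the gradient estimate $g$. The denominator in [5] is $g^Td+\frac12d^THd$. This is the optimal value of the search direction subproblem, and so is concave in $g$. If $H=I$ and no bound is active, it equals
$$g^Tv+\tfrac12\|v\|^2-\tfrac12\|Pg\|^2,$$
where $v$ is the normal step and $P$ projects onto the $r$-dimensional null space of the constraint Jacobian. The parameter can decrease only if this quantity is positive. Thus $Pg$ must fall in a ball whose radius has order $\|c(x)\|^{1/2}$. Whether that happens infinitely often depends on $r$, much as in Pólya's recurrence theorem [8].

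### 1.1 Contributions

Our first result, Theorem 1, is an almost-sure necessary and sufficient condition for the merit parameter to vanish, together with its exact order when it does. The result allows any step size in the interval prescribed in [5], and it is not conditioned on any event. Theorem 2 evaluates the condition for step size parameters of order $k^{-\gamma}$ with $\gamma\in[0,1)$.

| Regime | Almost-sure behavior of $\tau_k$ |
|---|---|
| $\gamma r<2$, curved constraints | exact order $(\log k)^{-1/2}$ |
| $\gamma r=2$, curved constraints | exact order $(\log\log k)^{-1/2}$ |
| $\gamma r>2$ | eventually a positive constant |

In particular, the parameter stabilizes for every $\gamma\in(\frac12,1)$ once $r\ge4$. To our knowledge, this is the first guarantee that a merit parameter of this type stabilizes under persistent unbounded noise. The first two rows show that the threshold is sharp, and that $\mathcal E$ has probability zero at and below it.

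Theorem 3 treats $\gamma=1$, where a vanishing parameter slows the decay of the constraint violation to $\exp(-\Theta(\sqrt{\log k}))$. Theorem 4 treats the vanishing-variance regime of [5]. It exhibits a nondegenerate problem with Gaussian noise for which $\mathcal E$ has arbitrarily small probability because the parameter stays too large. Hence the analogy with [2] fails for Gaussian noise. Proposition 1 restores it by changing the denominator.

### 1.2 Notation

All norms are Euclidean, and $J^+:=J^T(JJ^T)^{-1}$. The letters $\kappa$ and $C$ denote small and large positive deterministic constants that may change from line to line. A statement holds *eventually* if it holds almost surely for all $k$ beyond a random index. We write $a_k\asymp b_k$ if $\kappa b_k\le a_k\le Cb_k$ eventually. The $\sigma$-algebra $\mathcal F_k$ contains everything generated before the $k$th gradient estimate is drawn, and $\mathbb P_k[\cdot]:=\mathbb P[\cdot\mid\mathcal F_k]$.

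We use four standard facts; see, e.g., [10].

- **(P1)** If $E_k\in\mathcal F_{k+1}$, then, almost surely, infinitely many $E_k$ occur if and only if $\sum_k\mathbb P_k[E_k]=\infty$.
- **(P2)** A nonnegative supermartingale started at $1$ ever reaches $s$ with probability at most $1/s$.
- **(P3)** A sum of $\ell$ martingale differences bounded by $1$ is below $-s$ with probability at most $e^{-s^2/(2\ell)}$.
- **(P4)** If $\nu_k$ are martingale differences, $S_k\uparrow\infty$ is deterministic, and $\sum_k\mathbb E[\nu_k^2]/S_k^2<\infty$, then $\sum_{j\le k}\nu_j=o(S_k)$ almost surely.

### 1.3 Organization

Section 2 gives the problem and assumptions, and Section 3 recalls the algorithm. The results are proved in Section 4, and Section 5 concludes.

## 2 Setting

We consider
$$\min_{x\in\mathbb R^n}\ f(x)\quad\text{s.t.}\quad c(x)=0\ \text{ and }\ x\in\mathcal B,\tag{1}$$
where $c$ takes values in $\mathbb R^m$ with $1\le m<n$, and $\mathcal B$ is a compact box with nonempty interior. This is the problem of [5, §2] with finite lower and upper bounds. Let
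$$r:=n-m,\qquad J(x):=\nabla c(x)^T,$$
and let $\operatorname{dist}(x)$ be the distance from $x\in\mathcal B$ to the boundary of $\mathcal B$. This function is concave on $\mathcal B$.

**Assumption 1.** On a neighborhood of $\mathcal B$, the gradient $\nabla f$ is Lipschitz continuous and $c$ is twice continuously differentiable. For every $x\in\mathcal B$, the matrix $J(x)$ has full row rank, and

1. if $c(x)\ne0$, then $c(x)^TJ(x)(\bar x-x)<0$ for some $\bar x\in\mathcal B$;
2. if $c(x)=0$, then $J(x)(\bar x-x)=0$ for some $\bar x$ in the interior of $\mathcal B$.

The first condition excludes infeasible stationary points. The second is the Mangasarian–Fromovitz constraint qualification.

**Assumption 2.** The algorithmic inputs $H_k$ and $\mu_k$ are $\mathcal F_k$-measurable, with $\zeta I\preceq H_k\preceq\kappa_HI$ and $\mu_{\min}\le\mu_k\le\mu_{\max}$ for positive constants. The sequence $\{\beta_k\}\subset(0,1]$ is deterministic, with $\kappa\le k^\gamma\beta_k\le C$ for some $\gamma\in[0,1]$.

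**Assumption 3.** Given $\mathcal F_k$, the gradient estimate $g_k$ has a density $h_k$ satisfying
$$\kappa e^{-C\|g\|^2}\le h_k(g)\le Ce^{-\kappa\|g\|^2}\quad\text{for all }g\in\mathbb R^n.$$

Assumption 3 holds if $g_k\sim\mathcal N(\nabla f(x_k),\Sigma_k)$ with the eigenvalues of $\Sigma_k$ in a fixed compact subset of $(0,\infty)$. Our last assumption defines "curved constraints." It is used only to prove that the parameter vanishes.

**Assumption 4.** There exists $\lambda\in\mathbb R^m$ such that $\nabla^2(\lambda^Tc)(x)$ is positive definite on $\operatorname{Null}(J(x))$ at every feasible $x$.

This holds, for instance, if one constraint function is strongly convex. It also holds if the problem arises by adding slack variables and one of the original inequality constraints is strongly convex.

## 3 Algorithm

We recall [5, Algorithm 1], started at a given $x_1\in\mathcal B$. Write $c_k:=c(x_k)$ and $J_k:=J(x_k)$, and let $P_k$ be the orthogonal projector onto $\operatorname{Null}(J_k)$. The normal step $v_k$ solves
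$$\min_v\ \tfrac12\|c_k+J_kv\|^2+\tfrac12\mu_k\|P_kv\|^2\quad\text{s.t.}\quad x_k+v\in\mathcal B.\tag{2}$$
Define $\Delta_k:=\|c_k\|-\|c_k+J_kv_k\|$ and
$$q_k(g):=\min_{d\in\mathcal D_k}\ g^Td+\tfrac12d^TH_kd,\qquad\mathcal D_k:=\{d:J_kd=J_kv_k,\ x_k+d\in\mathcal B\}.\tag{3}$$
The search direction $d_k$ is the minimizer in (3) for $g=g_k$. With $\sigma\in(0,1)$, the trial value is
$$\tau_k^{\rm trial}:=\begin{cases}(1-\sigma)\Delta_k/q_k(g_k)&\text{if }q_k(g_k)>0,\\ \infty&\text{otherwise.}\end{cases}\tag{4}$$
We write $\tau_k^{\rm true}$ for the value of (4) with $\nabla f(x_k)$ in place of $g_k$.

Given $\tau_0>0$ and $\epsilon_\tau\in(0,1)$, the algorithm keeps $\tau_k=\tau_{k-1}$ if $\tau_{k-1}\le\tau_k^{\rm trial}$. Otherwise it sets $\tau_k=\min\{(1-\epsilon_\tau)\tau_{k-1},\tau_k^{\rm trial}\}$. By induction,
$$1-\epsilon_\tau\le\frac{\tau_k}{\min\{\tau_0,\tau_1^{\rm trial},\dots,\tau_k^{\rm trial}\}}\le1.\tag{5}$$

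A ratio parameter $\xi_k$ is updated by the same rule, with factor $\epsilon_\xi\in(0,1)$ and trial value $(\Delta_k-\tau_kg_k^Td_k)/(\tau_k\|d_k\|^2)$. This trial value is at least $\zeta/2$, because $\tau_kq_k(g_k)\le(1-\sigma)\Delta_k$. Hence $\{\xi_k\}$ is nonincreasing and bounded below by a positive deterministic constant, and it is constant if $\xi_0\le\zeta/2$.

Finally, $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k$ is $\mathcal F_{k+1}$-measurable and
$$\alpha_k^{\min}:=\frac{2(1-\eta)\beta_k\xi_k\tau_k}{\tau_kL+\Gamma}\le\alpha_k\le\min\{1,\alpha_k^{\min}+\theta\beta_k\}.$$
Here $\eta\in(0,1)$, $\theta>0$, and $L,\Gamma>0$ are Lipschitz constants for $\nabla f$ and $J$. The parameters are chosen so that $\alpha_k^{\min}\le1$. The method in [5] imposes one further upper bound on $\alpha_k$, which we do not need. If $d_k=0$, then no parameter changes and the step size is immaterial, so we take $\alpha_k=\alpha_k^{\min}$. Thus, for all $k$,
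$$\kappa\tau_k\beta_k\le\alpha_k\le C\beta_k\qquad\text{and}\qquad\|d_k\|\le\operatorname{diam}\mathcal B.\tag{6}$$

## 4 Analysis

We first estimate the distribution of one trial value. We then bound the constraint violation and the distance to the bounds along a run. The main theorems follow by combining these estimates.

### 4.1 Subproblems and Trial Values

Our first lemma shows that the normal step and the progress it makes are controlled by $\|c_k\|$. In particular, the algorithm never stops at an infeasible point.

**Lemma 1.** *Suppose that Assumptions 1 and 2 hold. For all $k$,*
$$\|J_kv_k\|\le\|c_k\|,\qquad\|v_k\|\le C\|c_k\|,\qquad\kappa\|c_k\|\le\Delta_k\le\|c_k\|.$$
*If $x_k-J_k^+c_k\in\mathcal B$, then $v_k=-J_k^+c_k$. Moreover,*
$$q_k(g)\le\bar q_k(g):=g^Tv_k+\tfrac12v_k^TH_kv_k\le C(1+\|g\|)\|c_k\|,\qquad\tau_k^{\rm trial}\ge\frac{\kappa}{1+\|g_k\|}.\tag{7}$$

*Proof.* The vector $tv_k$ is feasible for (2) for all $t\in[0,1]$. Optimality at $t=1$ gives
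$$\|J_kv_k\|^2+\mu_k\|P_kv_k\|^2\le-c_k^TJ_kv_k.$$
The first two bounds follow, since $v_k=P_kv_k+J_k^+J_kv_k$.

For the third, consider the continuous function $\chi(x,e):=\max_{\bar x\in\mathcal B}e^TJ(x)(x-\bar x)$. Let $\mathcal K$ be the closure of $\{(x,c(x)/\|c(x)\|):x\in\mathcal B,\ c(x)\ne0\}$. At points of $\mathcal K$ with $c(x)\ne0$, Assumption 1 gives $\chi>0$ directly. At points with $c(x)=0$, it implies that $J(x)(\mathcal B-x)$ contains a neighborhood of zero, so again $\chi>0$. By compactness, $\chi\ge\kappa_0>0$ on $\mathcal K$.

Let $c_k\ne0$, and let $\bar x$ attain the maximum defining $\chi(x_k,c_k/\|c_k\|)$. For $t\in[0,1]$, twice the objective of (2) at $t(\bar x-x_k)$ is at most $\|c_k\|^2-2t\kappa_0\|c_k\|+Ct^2$. Taking $t$ to be a small fixed multiple of $\|c_k\|$ gives $\|c_k+J_kv_k\|^2\le(1-\kappa)\|c_k\|^2$, as required.

The objective of (2) is zero only at $-J_k^+c_k$, which proves the next claim. Finally, (7) follows from $v_k\in\mathcal D_k$ and the bounds just proved. ∎

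The next lemma is where the dimension enters.

**Lemma 2.** *Suppose that Assumptions 1–3 hold. For all $k$, the following are true.*

*(a) For all $t\in(0,1]$,*
$$\mathbb P_k[\tau_k^{\rm trial}<t]\ge\kappa e^{-C/t^2}\|c_k\|^{r/2}.$$

*(b) There is a constant $\kappa_*>0$ such that, if $R\ge1$, $\delta\in(0,1]$, $\operatorname{dist}(x_k)\ge\delta$, and $R\|c_k\|\le\kappa_*\delta^2$, then, for all $t\in(0,\infty]$,*
$$\mathbb P_k[\tau_k^{\rm trial}<t,\ \|g_k\|\le R]\le Ce^{-\kappa/t^2}\|c_k\|^{r/2}.$$

*Proof.* We drop the index $k$. If $c=0$, then $\tau^{\rm trial}=\infty$ by (7), so assume that $c\ne0$.

(a) Let $\bar v:=(I-P)v$. Since $\|J\bar v\|=\|Jv\|\ge\Delta$, Lemma 1 gives $\|\bar v\|\ge\kappa_1\|c\|$ for a constant $\kappa_1>0$. Every $d\in\mathcal D$ has the form $\bar v+u$ with $u\in\operatorname{Null}(J)$, and $d^THd\ge\zeta\|u\|^2$. Therefore,
$$q(g)\ge g^T\bar v-\frac{\|Pg\|^2}{2\zeta}.$$
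Set $s:=(1/t+1/(2\zeta))/\kappa_1$, and consider the set of $g$ with
$$\|Pg\|^2\le\|c\|\quad\text{and}\quad\big\|(I-P)g-(s+1)\bar v/\|\bar v\|\big\|\le1.$$
On this set $q(g)\ge\|c\|/t$, so $\tau^{\rm trial}<t$. The set has volume at least $\kappa\|c\|^{r/2}$ and lies in the ball of radius $C/t$. The conclusion follows from Assumption 3.

(b) For small $\kappa_*$, one has $\|v\|\le\delta/2$. Hence $v+u\in\mathcal D$ for all $u\in\operatorname{Null}(J)$ with $\|u\|\le\delta/2$. Let $w:=P(g+Hv)$, and take $u$ opposite to $w$ with length $s:=\min\{\|w\|/\kappa_H,\delta/2\}$. By (7),
$$q(g)\le C(1+\|g\|)\|c\|-\tfrac12s\|w\|.$$
Suppose that $q(g)>0$ and $\|g\|\le R$. If $s=\delta/2$, then $s\|w\|\ge\kappa_H\delta^2/4$, which is impossible for small $\kappa_*$. Thus $s=\|w\|/\kappa_H$ and $\|w\|^2\le C(1+\|g\|)\|c\|$. Since $\|PHv\|\le C\|c\|$, it follows that
$$\|Pg\|^2\le C(1+\|g\|)\|c\|.$$

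For an integer $j\ge1$, the part of this set in the shell $j-1\le\|g\|<j$ has volume at most $C(j\|c\|)^{r/2}j^m$. The density on the shell is at most $Ce^{-\kappa j^2}$. By (7), only shells with $j\ge\kappa/t$ can yield $\tau^{\rm trial}<t$. Summing over these shells proves (b). ∎

To apply part (b), we must keep the iterates away from the bounds. The noise itself does this, by the following lemma.

**Lemma 3.** *Suppose that Assumptions 1–3 hold. For every $\delta_1>0$, there exist $\delta_0\in(0,\delta_1]$ and $p_0>0$ such that the event*
$$A_k:=\{\operatorname{dist}(x_k+d_k)\ge\delta_0\ \text{ and }\ \delta_0\le\|d_k\|\le\delta_1\}$$
*has $\mathbb P_k[A_k]\ge p_0$ whenever $\|c_k\|\le\delta_0$.*

*Proof.* We first claim that there is a constant $\delta>0$ such that, whenever $\|c_k\|\le\delta$, some $\hat x\in x_k+\mathcal D_k$ has $\operatorname{dist}(\hat x)\ge\delta$. Otherwise, Lemma 1 and compactness give counterexamples $(x^j,v^j)$, for $\delta=1/j$ along a subsequence, that converge to $(x,0)$ with $x$ feasible. Take $\bar x$ from the second condition of Assumption 1, and let $P^j$ project onto $\operatorname{Null}(J(x^j))$. The points $x^j+v^j+P^j(\bar x-x)$ satisfy the linear equations in (3) and converge to the interior point $\bar x$. This is a contradiction.

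Fix $s\in(0,1]$ with $s(\operatorname{diam}\mathcal B+\delta)\le\delta_1/2$. Choose $\delta_0\le s\delta/4$ so small that $\|c_k\|\le\delta_0$ implies $\|v_k\|\le\delta_1/2$. In the affine space $x_k+v_k+\operatorname{Null}(J_k)$, consider the ball with center $(1-s)(x_k+v_k)+s\hat x$ and radius $s\delta/2$. Its points lie within $\delta_1$ of $x_k$ and at least $s\delta/2$ from the boundary of $\mathcal B$. Removing those within $\delta_0$ of $x_k$ leaves a set $x_k+\mathcal S$ of $r$-dimensional volume at least $\kappa$.

If $P_kg_k=-P_kH_kd$ for some $d\in\mathcal S$, then $d_k=d$ by the optimality conditions of (3), so $A_k$ occurs. The map $d\mapsto P_kH_kd$ multiplies volume in $v_k+\operatorname{Null}(J_k)$ by at least $\zeta^r$. Hence the vectors $g$ with $P_kg\in-P_kH_k\mathcal S$ and $\|(I-P_k)g\|\le1$ form a uniformly bounded set of volume at least $\kappa$. Assumption 3 completes the proof. ∎

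### 4.2 General Algorithm Behavior

We will unroll several linear recursions. With $\omega_{j,k}:=\prod_{i=j}^{k-1}(1-\alpha_i)$, telescoping gives $\sum_{j<k}\alpha_j\omega_{j+1,k}\le1$. For $\gamma\in(0,1]$, let
$$\ell_k:=\lfloor k^\gamma/2\rfloor\quad\text{and}\quad W_k:=\{k-\ell_k,\dots,k-1\}.$$
By (6), one has $\omega_{j+1,k}\ge\kappa$ for all $j\in W_k$ and all large $k$. The next lemma counts favorable iterations in this window.

**Lemma 4.** *Let $\gamma\in(0,1]$, $p>0$, and $E_j\in\mathcal F_{j+1}$. If $\mathbb P_j[E_j]\ge p$ eventually, then eventually at least $p\ell_k/2$ of the events $E_j$ with $j\in W_k$ occur.*

*Proof.* By (P3), the sum of $\mathbf 1_{E_j}-\mathbb P_j[E_j]$ over $W_k$ is below $-p\ell_k/2$ with probability at most $e^{-p^2\ell_k/8}$. These probabilities are summable. ∎

We now show that the iterates approach the equality constraints much faster than they can approach the bounds. Part (a) is the maximum-of-Gaussians estimate that also underlies [4, §4.5].

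**Lemma 5.** *Suppose that Assumptions 1–3 hold. The following are true eventually.*

*(a) $\|g_k\|\le C\sqrt{\log k}$ and $\tau_k\ge\kappa/\sqrt{\log k}$.*

*(b) $\|c_k\|\le C\beta_k$ if $\gamma\in(0,1)$, and $\|c_k\|\le e^{-\kappa\sqrt{\log k}}$ if $\gamma=1$.*

*(c) If $\gamma>0$, then $\operatorname{dist}(x_k)\ge\kappa/\sqrt{\log k}$ and $J_kv_k=-c_k$.*

*Proof.* Part (a) follows from Assumption 3, the Borel–Cantelli lemma, (5), and (7).

For (b), Taylor's theorem, convexity of the norm, Lemma 1, and (6) give
$$\|c_{k+1}\|\le\|c_k\|-\alpha_k\Delta_k+C\alpha_k^2\le(1-\kappa\alpha_k)\|c_k\|+C\alpha_k\beta_k.\tag{8}$$
Hence, for $i<k$,
$$\|c_k\|\le C\exp\Big(-\kappa\sum_{j=i}^{k-1}\alpha_j\Big)+C\max_{j\ge i}\beta_j.$$
If $\gamma<1$, take $i=\lceil k/2\rceil$. By (a) and (6), the sum is eventually at least $\kappa k^{1-\gamma}/\sqrt{\log k}$. If $\gamma=1$, take $i=\lceil\sqrt k\rceil$, for which the sum is eventually at least $\kappa\sqrt{\log k}$. This proves (b).

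For (c), part (b) and Lemma 3 show that $\mathbb P_j[A_j]\ge p_0$ eventually. By concavity,
$$\operatorname{dist}(x_{j+1})\ge(1-\alpha_j)\operatorname{dist}(x_j)+\alpha_j\delta_0\mathbf 1_{A_j}.$$
Unrolling over $W_k$ and using Lemma 4 and (6) gives
$$\operatorname{dist}(x_k)\ge\kappa\ell_k\tau_k\beta_k\ge\kappa/\sqrt{\log k}.$$
By (b), this eventually exceeds $\|J_k^+c_k\|$. Lemma 1 then gives $J_kv_k=-c_k$. ∎

When the constraints are curved, tangential noise continually creates infeasibility. This gives a nearly matching lower bound. From here on, let
$$\Lambda_k:=\sum_{j=1}^k\|c_j\|^{r/2},$$
which is $\mathcal F_k$-measurable.

**Lemma 6.** *Suppose that Assumptions 1–4 hold. If $\gamma\in(0,1)$, then $\|c_k\|\ge\kappa\tau_k^2\beta_k$ eventually. If $\gamma=0$, then $\Lambda_k\ge\kappa k(\log k)^{-r/2}$ eventually.*

*Proof.* By Assumption 4 and compactness, there is $\delta_1>0$ such that $u^T\nabla^2(\lambda^Tc)(x')u\ge\kappa\|u\|^2$ whenever $x,x'\in\mathcal B$, $\|c(x)\|\le\delta_1$, $\|x'-x\|\le\delta_1$, and $u\in\operatorname{Null}(J(x))$. We use this $\delta_1$ in Lemma 3. Apply the inequality with $u=d_k-v_k$. If $\|c_k\|\le\delta_1$ and $\alpha_k\|d_k\|\le\delta_1$, then Taylor's theorem and Lemma 1 give
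$$\lambda^Tc_{k+1}\ge\lambda^T(c_k+\alpha_kJ_kv_k)+\alpha_k^2\big(\kappa\|d_k\|^2-C\|c_k\|^2\big).\tag{9}$$

Let $\gamma\in(0,1)$. By Lemma 5, eventually
$$\lambda^Tc_{k+1}\ge(1-\alpha_k)\lambda^Tc_k+\kappa\alpha_k^2\mathbf 1_{A_k}-C\alpha_k\beta_k^3.$$
Unroll this from $\lceil k/2\rceil$, keep only the positive terms indexed by $W_k$, and apply Lemma 4. The result is
$$\lambda^Tc_k\ge\kappa\ell_k\tau_k^2\beta_k^2-C\beta_k^3-C\exp\big(-\kappa k^{1-\gamma}/\sqrt{\log k}\big).$$
Since $\ell_k\beta_k\asymp1$ and $\tau_k^2\ge\kappa/\log k$, the first term dominates, as desired.

Let $\gamma=0$. If $\|c_k\|\le\delta_0$ and $A_k$ occurs, then (9) yields $\|c_k\|+\|c_{k+1}\|\ge\kappa\alpha_k^2$. The same inequality is immediate if $\|c_k\|>\delta_0$. It therefore has conditional probability at least $p_0$ for every $k$. By Lemma 4 with exponent $1$, it eventually holds at a fixed positive fraction of the indices $j\in[k/2,k)$. At these indices $\alpha_j^2\ge\kappa/\log k$, which proves the claim. ∎

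### 4.3 Vanishing and Non-vanishing Merit Parameter

We are ready to prove our main criterion. It does not require Assumption 4.

**Theorem 1.** *Suppose that Assumptions 1–3 hold with $\gamma\in(0,1]$. Almost surely, exactly one of the following occurs.*

*(a) $\{\Lambda_k\}$ is bounded and $\tau_k^{\rm trial}=\infty$ for all large $k$. In particular, $\{\tau_k\}$ is eventually a positive constant.*

*(b) $\Lambda_k\to\infty$ and, for all large $k$,*
$$\frac{\kappa}{\sqrt{\log\Lambda_k}}\le\tau_k\le\frac{C}{\sqrt{\log\Lambda_k}}.$$

*If $\gamma=0$, the upper bound in (b) still holds eventually on the event that $\Lambda_k\to\infty$.*

*Proof.* Let $R_k:=C\sqrt{\log k}$ and $\delta_k:=\kappa/\sqrt{\log k}$ be the bounds in Lemma 5(a) and (c). Let $E_k$ be the event that $\|g_k\|\le R_k$ and the hypotheses of Lemma 2(b) hold with $(R,\delta)=(R_k,\delta_k)$. These hypotheses are $\mathcal F_k$-measurable. By Lemma 5, $E_k$ occurs eventually.

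Lemma 2(b) with $t=\infty$ gives
$$\mathbb P_k[E_k\cap\{\tau_k^{\rm trial}<\infty\}]\le C\|c_k\|^{r/2}.$$
By (P1), conclusion (a) holds almost surely on the event that $\{\Lambda_k\}$ is bounded.

Next, let $t_k:=\kappa_2/\sqrt{\log(e+\Lambda_k)}$. For a small constant $\kappa_2$, Lemma 2(b) gives
$$\sum_k\mathbb P_k[E_k\cap\{\tau_k^{\rm trial}<t_k\}]\le C\sum_k\frac{\Lambda_k-\Lambda_{k-1}}{(e+\Lambda_k)^2}\le C\int_0^\infty\frac{ds}{(e+s)^2}<\infty.$$
By (P1), $\tau_k^{\rm trial}\ge t_k$ eventually. If $\Lambda_k\to\infty$, then $t_k$ decreases to zero, so (5) gives the lower bound in (b).

For the upper bound, let $\gamma\in[0,1]$, fix $t\in(0,1]$, and set $\pi_j:=\mathbb P_j[\tau_j^{\rm trial}<t]$. Since $(1-\pi)e^\pi\le1$, the process
$$N_k:=\mathbf 1\{\tau_j^{\rm trial}\ge t\text{ for all }j\le k\}\exp\Big(\sum_{j\le k}\pi_j\Big)$$
is a nonnegative supermartingale with $N_0=1$. By (5), the indicator equals one if $\tau_k\ge t$. Hence (P2) and Lemma 2(a) give, for each integer $i\ge1$,
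$$\mathbb P[\text{some }k\text{ has }\Lambda_k\ge2^i\text{ and }\tau_k\ge t]\le\exp\big(-\kappa e^{-C/t^2}2^i\big).$$
Take $t=C_1/\sqrt i$, with $C_1$ so large that $e^{-C/t^2}\ge2^{-i/2}$. The resulting bounds are summable over large $i$. Thus, almost surely, for all large $i$, the inequality $\Lambda_k\ge2^i$ implies $\tau_k<C_1/\sqrt i$. Setting $i=\lfloor\log_2\Lambda_k\rfloor$ completes the proof. ∎

The criterion can now be expressed through quantities known before the run.

**Theorem 2.** *Suppose that Assumptions 1–3 hold with $\gamma\in[0,1)$.*

*(a) If $\gamma r>2$, or if $\gamma>0$ and $c$ is affine, then $\tau_k^{\rm trial}=\infty$ eventually, and $\{\tau_k\}$ is eventually a positive constant.*

*(b) If $\gamma r<2$ and Assumption 4 holds, then $\tau_k\asymp(\log k)^{-1/2}$.*

*(c) If $\gamma r=2$ and Assumption 4 holds, then $\tau_k\asymp(\log\log k)^{-1/2}$.*

*Proof.* (a) If $\gamma r>2$, then $\{\Lambda_k\}$ is bounded by Lemma 5(b). If $c$ is affine, then the last term in (8) is absent, so $\|c_k\|$ decays faster than every power of $k$. In both cases, Theorem 1(a) applies.

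(b) Lemmas 5(a) and 6 give $\Lambda_k\ge\kappa k^{1-\gamma r/2}(\log k)^{-r/2}$ eventually. Theorem 1 then gives the upper bound. The lower bound is Lemma 5(a).

(c) Lemma 5(b) gives $\Lambda_k\le C\log k$ eventually. Under either alternative of Theorem 1, it follows that $\tau_k^2\ge\kappa/\log\log k$ eventually. Lemma 6 now yields
$$\|c_k\|^{r/2}\ge\frac{\kappa}{k(\log\log k)^{r/2}},\qquad\text{so}\qquad\Lambda_k\ge\frac{\kappa\log k}{(\log\log k)^{r/2}}.$$
Therefore $\log\Lambda_k\asymp\log\log k$, and Theorem 1(b) applies. ∎

**Remark 1.** For curved constraints and $\gamma<1$, the parameter always vanishes if $r\le2$. If $r=3$, it vanishes exactly when $\gamma\le\frac23$. With constant $\beta_k$, as in the reported experiments of [5], it vanishes in every dimension. The number of bounds active at a solution plays no role, even if the solution is a vertex, because of Lemma 5(c).

### 4.4 Harmonic Step Sizes

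When $\gamma=1$, the merit parameter sets the exponent with which infeasibility decays. A smaller parameter slows this decay, which in turn makes further decreases more likely. We show that this feedback can destroy the polynomial rate that (8) gives when $\{\tau_k\}$ is bounded away from zero.

Let $\beta_k=\beta/(k+k_0)$ with $k_0\ge0$, without restarts, and take the shortest step:
$$\alpha_k=\alpha_k^{\min}=\frac{a_k}{k+k_0},\qquad a_k:=\frac{2(1-\eta)\beta\xi_k\tau_k}{\tau_kL+\Gamma},\qquad a_0<k_0+1.\tag{10}$$

**Theorem 3.** *Suppose that Assumptions 1–3 and (10) hold. Suppose also that either $c$ is affine and $c_1\ne0$, or $m=1$, $c$ is convex on $\mathcal B$, and $c_1>0$. Then $\tau_k\to0$ with positive probability. This probability is one if $a_0\le2/r$, which is automatic when $k_0=0$ and $r\le2$. On the event that $\tau_k\to0$, eventually*
$$\frac{\kappa}{\sqrt{\log k}}\le\tau_k\le\frac{C}{\sqrt{\log k}}\qquad\text{and}\qquad e^{-C\sqrt{\log k}}\le\|c_k\|\le e^{-\kappa\sqrt{\log k}}.$$

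*Proof.* In the affine case, $c_{k+1}=c_k+\alpha_kJ_kv_k$. In the convex case, $c_{k+1}\ge c_k+\alpha_kJ_kv_k$, and induction gives $c_k>0$. By Lemma 1, both cases yield $\|c_{k+1}\|\ge(1-\alpha_k)\|c_k\|$. Since $\alpha_k\le a_0/(k+k_0)<1$, it follows that
$$\|c_k\|\ge\kappa\exp\Big(-\sum_{j<k}\alpha_j\Big).\tag{11}$$

The sequence $\{a_k\}$ is nonincreasing. If it ever reaches $2/r$ or less, then (11) bounds $\|c_k\|^{r/2}$ below by a positive random multiple of $1/k$. Theorem 1 then gives $\tau_k\to0$. This is certain if $a_0\le2/r$. It has positive probability in any case, by Lemma 2(a) with $k=1$ and the bound $a_1\le C\tau_1$.

Now suppose that $\tau_k\to0$. Then $a_k\to0$, so (11) gives $\|c_k\|\ge k^{-1/r}$ for large $k$. Hence $\Lambda_k\ge\kappa\sqrt k$, and Theorem 1 gives $\tau_k\le C/\sqrt{\log k}$ eventually. Consequently $\sum_{j<k}\alpha_j\le C\sqrt{\log k}$ eventually, and (11) gives the lower bound on $\|c_k\|$. The other two bounds are in Lemma 5. ∎

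### 4.5 Insufficiently Small Merit Parameter

The mechanism that protects the parameter from unbounded noise can also prevent a decrease that exact gradients would demand. We show this in the regime in which [5, §4.3] obtains vanishing stationarity measures, namely
$$\sum_k\beta_k=\infty,\qquad\sum_k\beta_k^2<\infty,\qquad\text{noise variance }O(\beta_k^2).$$
Assumption 3 is not used in this subsection.

For $M>0$ and $x=(y,z)\in\mathcal B:=[-1,1]^r\times[-1,r]$, let
$$c(x)=\tfrac12\|y\|^2-z\qquad\text{and}\qquad f(x)=z-Mc(x).\tag{12}$$
On the feasible set, $f=\frac12\|y\|^2$. The solution $x=0$ has no active bounds, has multiplier $1+M$, and satisfies the second-order sufficient conditions. Assumption 4 holds with $\lambda=1$. Assumption 1 holds as well: changing $z$ reduces any violation, and a small step along $(-y,-\|y\|^2)$ moves any feasible point into the interior.

**Theorem 4.** *Let $\gamma\in(\frac12,1)$, $\gamma r>2$, and $M>2+(1-\sigma)/\tau_0$. Apply the algorithm to (12) with $x_1=0$, $H_k=I$, $\xi_0=\frac12$, $(L,\Gamma)=(M,1)$, $\alpha_k=\alpha_k^{\min}$, and*
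$$\beta_k=(k+k_0)^{-\gamma},\qquad g_k=\nabla f(x_k)+\beta_kZ_k,$$
*where the $Z_k$ are independent standard Gaussian vectors. With probability tending to one as $k_0\to\infty$, one has $\tau_k=\tau_0$ for all $k$, $x_k\to0$, and*
$$\tau_k^{\rm true}\le\frac{1-\sigma}{M-2}<\tau_0\quad\text{for infinitely many }k.$$
*In particular, the probability that $\mathcal E$ occurs for any choice of its defining constants tends to zero.*

*Proof.* Number the iterations from $k_1:=k_0+1$, so that $\beta_k=k^{-\gamma}$. Constants below do not depend on $k_1$, which we take large. Write $Z_k=(U_k,V_k)\in\mathbb R^r\times\mathbb R$.

Consider an auxiliary process that ignores the bounds and uses the steps $\alpha_k=a\beta_k$, where $a:=(1-\eta)\tau_0/(\tau_0M+1)$. The linearized constraint forces the direction to have the form $(s_k,\ c_k+y_k^Ts_k)$. Minimizing over $s_k$ gives
$$s_k=-(I+y_ky_k^T)^{-1}w_k,\qquad w_k:=(1+c_k+\beta_kV_k)y_k+\beta_kU_k.$$
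The optimal value is
$$Q_k=(1+M+\beta_kV_k)c_k+\tfrac12c_k^2-\tfrac12w_k^T(I+y_ky_k^T)^{-1}w_k,\tag{13}$$
and the process satisfies
$$y_{k+1}=y_k+\alpha_ks_k,\quad z_{k+1}=z_k+\alpha_k(c_k+y_k^Ts_k),\quad c_{k+1}=(1-\alpha_k)c_k+\tfrac12\alpha_k^2\|s_k\|^2.\tag{14}$$

*Step 1: the process stays near the solution.* Let $\Omega$ be the event that $\|Z_k\|\le\log k$ for all $k\ge k_1$. Its probability tends to one as $k_1\to\infty$. With $b_k:=4\beta_k\log k$, we claim that on $\Omega$,
$$\|y_k\|\le b_k,\qquad0\le c_k\le9\alpha_kb_k^2,\qquad\|s_k\|\le3b_k.\tag{15}$$
The first two bounds hold at $k_1$. Suppose that they hold at $k$. Then
$$s_k=-\vartheta_ky_k-\beta_k(I+y_ky_k^T)^{-1}U_k,\qquad\vartheta_k:=\frac{1+c_k+\beta_kV_k}{1+\|y_k\|^2}\in[\tfrac12,2].$$
This gives the third bound. By (14), it also gives
$$\|y_{k+1}\|\le(1-\alpha_k/4)b_k\quad\text{and}\quad c_{k+1}\le(1-\alpha_k/2)\,9\alpha_kb_k^2.$$
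The sequences $b_k$ and $\alpha_kb_k^2$ decrease by relative amounts of at most $3/k$ per iteration, while $k\alpha_k\to\infty$. This closes the induction. Hence, on $\Omega$, one has $x_k\to0$, and no bound is active in (2) or (3), whether $g_k$ or $\nabla f(x_k)$ is used.

*Step 2: the trial value is never finite.* On $\Omega$, if $Q_k>0$, then (13) and (15) imply
$$\|w_k/\beta_k\|\le C\sqrt{\alpha_k}\log k.\tag{16}$$
Given $\mathcal F_k$ and $V_k$, the vector $w_k/\beta_k$ is a translate of a standard Gaussian vector in $\mathbb R^r$. Thus (16) has probability at most $C\alpha_k^{r/2}(\log k)^r$. Since $\gamma r>2$, the sum of these probabilities over $k\ge k_1$ tends to zero. With probability tending to one, therefore, $\Omega$ occurs and $Q_k\le0$ for all $k$. On that event, induction shows that the algorithm coincides with the auxiliary process and that $\tau_k=\tau_0$ for all $k$.

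*Step 3: almost surely on $\Omega$, one has $\|y_k\|^2\le4c_k$ infinitely often.* The event $\|w_k\|\ge\beta_k/2$ has conditional probability at least $\frac12$, and on $\Omega$ it implies $\|s_k\|\ge\beta_k/4$. Lemma 4 and (14) give, eventually on $\Omega$,
$$c_k\ge\kappa_3\beta_k^3\tag{17}$$
for a constant $\kappa_3>0$.

Suppose that $\|y_k\|^2>4c_k$ for all large $k$. For such $k$, the identity $z_k=\frac12\|y_k\|^2-c_k$ gives $\frac14\|y_k\|^2<z_k\le\frac12\|y_k\|^2$. By (14) and $\|y_k\|\le1$,
$$\frac{z_{k+1}}{z_k}=1+\frac{\alpha_k}{z_k}\Big(c_k-\frac{(1+c_k)\|y_k\|^2}{1+\|y_k\|^2}\Big)+\nu_k\le1-\frac{\alpha_k}{2}+\nu_k,$$
where
$$\nu_k:=-\frac{\alpha_k\beta_k\,(y_k^TU_k+\|y_k\|^2V_k)}{z_k(1+\|y_k\|^2)}.$$
Redefine $\nu_k$ to be zero unless the $\mathcal F_k$-measurable condition $\|y_k\|^2>4c_k\ge4\kappa_3\beta_k^3$ holds. The $\nu_k$ are then martingale differences whose conditional variances are at most
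$$\frac{16\alpha_k^2\beta_k^2}{\|y_k\|^2}\le C\beta_k.$$
With $S_k:=\sum_{j\le k}\beta_j$, fact (P4) gives $\sum_{j\le k}\nu_j=o(S_k)$. Using $\log t\le t-1$, we obtain
$$\log z_k\le-\tfrac a2S_k+o(S_k).$$
Since $S_k$ has order $k^{1-\gamma}$, this contradicts $z_k>c_k\ge\kappa_3\beta_k^3$.

*Step 4: exact gradients would demand a decrease.* Take a large $k$ with $\|y_k\|^2\le4c_k$, and note that $c_k>0$ by (17). Setting $Z_k=0$ in (13) gives
$$q_k(\nabla f(x_k))\ge(1+M)c_k-2(1+c_k)^2c_k\ge(M-2)c_k.$$
Since $\Delta_k=c_k$, it follows that $\tau_k^{\rm true}\le(1-\sigma)/(M-2)$. ∎

The iterates in Theorem 4 still converge. What fails is the event on which the guarantees of [5] rest, and the ratio $\tau_0/\tau_k^{\rm true}$ can be made arbitrarily large by increasing $M$. This failure disappears if the denominator of (4) is replaced by the affine upper bound $\bar q_k$ in (7). The change can only lower the trial value, so the inequality $\tau_kq_k(g_k)\le(1-\sigma)\Delta_k$ is preserved. The proof below adapts the argument of [2, Proposition 3.16].

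**Proposition 1.** *Suppose that Assumptions 1 and 2 hold, that $g_k-\nabla f(x_k)$ is symmetric given $\mathcal F_k$, and that $\sum_k\mathbb E\|g_k-\nabla f(x_k)\|^2<\infty$. Compute $\tau_k^{\rm trial}$ with $\bar q_k$ in place of $q_k$, leaving $\tau_k^{\rm true}$ unchanged. Then eventually $\{\tau_k\}$ is a positive constant and $\tau_k\le\tau_k^{\rm true}$.*

*Proof.* The sequence $\{g_k\}$ is almost surely bounded. The lower bound on the trial value in (7) also holds for the modified rule. Hence $\{\tau_k\}$ is bounded away from zero and decreases only finitely often.

On the $\mathcal F_k$-measurable event $\{\tau_{k-1}>\tau_k^{\rm true}\}$, one has
$$\bar q_k(\nabla f(x_k))\ge q_k(\nabla f(x_k))>(1-\sigma)\Delta_k/\tau_{k-1}.$$
Since $\bar q_k$ is affine, symmetry gives $\bar q_k(g_k)\ge\bar q_k(\nabla f(x_k))$ with conditional probability at least $\frac12$. In that case the parameter decreases. By (P1), the event $\{\tau_{k-1}>\tau_k^{\rm true}\}$ therefore occurs only finitely often. ∎

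## 5 Conclusion

Under persistent Gaussian noise and diminishing step sizes, the merit parameter of [5] vanishes exactly when $\sum_k\|c(x_k)\|^{(n-m)/2}$ diverges. For curved constraints and $\gamma<1$, this gives the sharp threshold $\gamma(n-m)=2$. Above the threshold, no bound on the gradient estimates is needed, because the update eventually stops responding to them. The same effect can leave the parameter too large when the noise vanishes, and an affine denominator removes that failure.

Our analysis assumes finite bounds and Gaussian-type tails. For nonlinear constraints that violate Assumption 4, Theorem 1 still applies, but we have not determined when its series diverges if $\gamma(n-m)\le2$.

## References

[1] A. S. Berahas, F. E. Curtis, M. J. O'Neill, and D. P. Robinson. A stochastic sequential quadratic optimization algorithm for nonlinear equality constrained optimization with rank-deficient Jacobians. arXiv:2106.13015, 2021.

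[2] A. S. Berahas, F. E. Curtis, D. P. Robinson, and B. Zhou. Sequential quadratic optimization for nonlinear equality constrained stochastic optimization. *SIAM Journal on Optimization*, 31(2):1352–1379, 2021.

[3] F. E. Curtis, X. Jiang, and Q. Wang. Almost-sure convergence of iterates and multipliers in stochastic sequential quadratic optimization. arXiv:2308.03687, 2023.

[4] F. E. Curtis, M. J. O'Neill, and D. P. Robinson. Worst-case complexity of an SQP method for nonlinear equality constrained stochastic optimization. arXiv:2112.14799, 2021.

[5] F. E. Curtis, D. P. Robinson, and B. Zhou. Sequential quadratic optimization for stochastic optimization with deterministic nonlinear inequality and equality constraints. arXiv:2302.14790, 2023.

[6] Y. Fang, S. Na, M. W. Mahoney, and M. Kolar. Fully stochastic trust-region sequential quadratic programming for equality-constrained optimization problems. arXiv:2211.15943, 2022.

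[7] S. Gratton and Ph. L. Toint. An objective-function-free algorithm for nonconvex stochastic optimization with deterministic equality and inequality constraints. arXiv:2603.29685, 2026.

[8] G. Pólya. Über eine Aufgabe der Wahrscheinlichkeitsrechnung betreffend die Irrfahrt im Straßennetz. *Mathematische Annalen*, 84:149–160, 1921.

[9] H. Shen, Y. Zeng, and B. Zhou. Sequential quadratic optimization for solving expectation equality constrained stochastic optimization problems. arXiv:2503.09490, 2025.

[10] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.
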